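\documentclass[12pt]{article}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\argmin}{\mathop{\mathrm{arg\,min}}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\soft}{\mathrm{shrink}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Sparse Online Classification\\ Using a Sorted RDA Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a dual averaging method for online classification whose predictors
never have more than $k$ nonzero weights. Suppose the examples have norm at
most $R$, and let $\delta=R\|u\|_1/(2\sqrt k)$. For every vector $u$, with
total hinge loss $L(u)$, the number of mistakes satisfies
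\[
M\le L(u)+\sqrt{MR^2\|u\|_2^2+M(M+45)\delta^2}.
\]
On separable data with $\delta<1$, this gives
$M\le(R^2\|u\|_2^2+45\delta^2)/(1-\delta^2)$. At the same guaranteed sparsity,
the voted RDA method of Xu, Gao, Xiao and Regan pays a factor $(1-2\delta)^{-2}$
in place of $(1-\delta^2)^{-1}$, and needs about four times as many features to
stop making mistakes. Among deterministic learners that read $k$ features per
prediction, our condition $\delta<1$ is optimal for every $k$, and for large
$k$ the bound is optimal apart from the additive constant $45$. We also find
the asymptotically sharp feature budget for randomized learners, and derive
generalization bounds.
\end{abstract}

\section{Introduction}

A classifier for text or web data may be trained on millions of features and
yet be allowed to consult only a few of them when it predicts. If it is trained
online, this restriction applies to every predictor along the way. Without the
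restriction, the perceptron makes at most $R^2\|u\|_2^2$ mistakes on examples
that have norm at most $R$ and satisfy $yu^Tx\ge1$ \cite{novikoff}. Extensions
to inseparable data are given in \cite{fs,mr}. We ask how many more mistakes
must be made when only $k$ features may be used.

The usual route to sparse online predictors is an $\ell_1$ penalty, as in the
truncated gradient method of Langford et al.\ \cite{llz}, the splitting method
of Duchi and Singer \cite{ds}, and the regularized dual averaging (RDA) method
of Xiao \cite{xiao}, which builds on Nesterov \cite{nesterov}. Xu et al.\
\cite{xu} run RDA only on misclassified examples, and call the result
\emph{voted RDA}. For the penalty $\lambda\|w\|_1$ and a tuned learning rate,
their main theorem states that
\begin{equation}\label{eq:old}
M\le\left(\sqrt{\frac{L(u)}{1-\lambda\Delta(u)}}
+\frac{\sqrt2R\|u\|_2}{1-\lambda\Delta(u)}\right)^2
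\qquad\text{if }\lambda\Delta(u)<1.
\end{equation}
Here $\Delta(u)$, the relative strength of regularization, is $\|u\|_1$ minus
the average $\ell_1$ norm of the predictors. This quantity is known only after
the run, and the theorem does not bound the number of nonzero weights.

Sparsity guarantees for online regression are known under statistical or
curvature assumptions \cite{swl,ys}. Shalev-Shwartz and Srebro \cite{sss}
sparsify a fixed predictor by sampling, and Tai et al.\ \cite{tai} compress an
online classifier by sketching. Closer to our setting, Wang et al.\ \cite{wzhj}
combine projection with truncation to a fixed number of features. Deleting all
but the $k$ largest entries of $v$ moves it by at most $\|v\|_1/(2\sqrt k)$ in
Euclidean norm \cite[Theorem 2.5]{fr}, so the natural parameter is
\begin{equation}\label{eq:delta}
\delta=\delta(u)=\frac{R\|u\|_1}{2\sqrt k}.
\end{equation}
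If $\|u\|_1$ is known, one can project onto an $\ell_1$ ball \cite{dssc}, predict
with the truncated iterate, and subtract the truncation error from the margin.
This standard argument gives $R^2\|u\|_2^2/(1-\delta)^2$ mistakes on separable
data.

We show that the true price of sparsity is smaller. It is the factor
$1/(1-\delta^2)$, which is of second order for small $\delta$ and has only a
simple pole at $\delta=1$. It is attained by a \emph{sorted RDA} method whose
only parameter is $k$. The following table gives the factor multiplying
$R^2\|u\|_2^2$ on separable data, when $R\|u\|_2$ is large and $k$ is large in
comparison.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
 & Factor & Range\\\hline
Voted RDA, lower bound (Proposition~\ref{prop:old}) & $(1-2\delta)^{-2}$ & $\delta<1/2$\\
Projection and truncation, upper bound & $(1-\delta)^{-2}$ & $\delta<1$\\
Sorted RDA, upper bound (Theorem~\ref{thm:main}) & $(1-\delta^2)^{-1}$ & $\delta<1$\\
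Any deterministic learner, lower bound (Corollary~\ref{cor:minimax}) & $(1-\delta^2)^{-1}$ & $\delta<1$\\\hline
\end{tabular}
\end{center}

The main new ingredient is an inequality, Lemma~\ref{lem:key}, which controls
the error of truncating one vector according to the ranking of another. The
disagreement between the two rankings is paid for by the Bregman divergence of
a squared sorted $\ell_1$ norm. Such norms were introduced for regression
\cite{oscar,slope}. Here one of them is part of the auxiliary function of dual
averaging. The rest of the regret analysis is the standard telescoping argument
\cite{xiao,orabona}. Updating only on mistakes, and voting, are taken from
\cite{fs,xu}.

\section{Sparse online classification}

Examples $(x_t,y_t)\in\mathbb R^n\times\{+1,-1\}$, $t=1,\dots,m$, arrive in an
arbitrary order and satisfy $\|x_t\|_2\le R$. Repetitions are allowed, so
several passes over a training set are covered. A predictor $w$ outputs
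$\sign(w^Tx)$, with $\sign(0)=+1$. It is \emph{$k$-sparse} if it has at most $k$
nonzero entries. The learner sees the whole example after predicting, unlike in
the limited-observation model of \cite{fkk}.

Suppose that mistakes occur at times $t(1),\dots,t(M)$. We write
\[
z_j=y_{t(j)}x_{t(j)},\qquad L(u)=\sum_{j=1}^M\max\{0,1-u^Tz_j\}.
\]
We call $u$ a \emph{separator} if $y_tu^Tx_t\ge1$ for all $t$. In that case
$L(u)=0$.

Our lower bounds apply to a wider class of learners. A \emph{$k$-feature
learner} reads at most $k$ coordinates of $x_t$, possibly adaptively, and
predicts by an arbitrary function of these values and of all past examples.

We write $[k]=\{1,\dots,k\}$, $\one_S$ for the indicator vector of a set $S$,
and $e_i$ for the $i$th unit vector. The operator $\soft(\cdot,\lambda)$
replaces each coordinate $a$ by $\sign(a)\max\{|a|-\lambda,0\}$. Subscripts $i$
and $l$ denote coordinates, while $j$ counts mistakes.

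\section{The sorted RDA method}

Let $|u|_{(1)}\ge\dots\ge|u|_{(n)}$ be the sorted magnitudes of the entries of
$u$, and define
\[
J(u)=\sum_{i=1}^n\omega_i|u|_{(i)},\qquad
\omega_i=\max\Bigl\{0,\,1-\frac{i-1}{5k}\Bigr\}.
\]
Since $J(u)$ is the maximum of $\sum_i\omega_i|u_{\pi(i)}|$ over permutations
$\pi$, it is a norm. It is invariant under signed permutations, and
$J(u)\le\|u\|_1$. Put
\begin{equation}\label{eq:HQ}
Q(u)=\frac{\|u\|_1^2}{4k},\qquad
H(u)=\|u\|_2^2+\frac{45}{4k}J(u)^2\ \le\ \|u\|_2^2+45\,Q(u).
\end{equation}

\begin{algorithm}[ht]
\caption{The sorted RDA method}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} feature budget $k$
\STATE \textbf{initialize:} $j\gets1$, $s_0\gets0$, $w_1\gets0$, $c_1\gets1$
\FOR{$t=1,\dots,m$}
\IF{$\sign(w_j^Tx_t)=y_t$}
\STATE $c_j\gets c_j+1$
\ELSE
\STATE $s_j\gets s_{j-1}-y_tx_t$
\STATE $v_{j+1}\gets\argmin_v\{2s_j^Tv+H(v)+jQ(v)\}$
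\STATE $w_{j+1}\gets v_{j+1}$ restricted to $k$ coordinates where $|s_j|$ is largest
\STATE $c_{j+1}\gets1$, $j\gets j+1$
\ENDIF
\ENDFOR
\STATE \textbf{output:} $(w_1,c_1),\dots,(w_{M+1},c_{M+1})$
\end{algorithmic}
\end{algorithm}

The method is Algorithm~\ref{alg}. Ties are broken by any fixed rule, and
nothing is deleted if $k\ge n$. The counters $c_j$ are used only in
Section~\ref{sec:batch}. By symmetry, $v_{j+1}$ has the signs of $-s_j$, and its
magnitudes are ordered like those of $s_j$. Both $J$ and $\|\cdot\|_1$ are
linear on the cone of such vectors. An update therefore consists of one sort
and one strictly convex quadratic program with $n$ linear constraints.

We analyze a more general rule, which allows an explicit regularizer as in
\cite{xu}. Let $\Psi:\mathbb R^n\to\mathbb R$ be convex, let
$0<\beta_1\le\beta_2\le\cdots$, and let $g_1,g_2,\dots$ be arbitrary vectors.
With $s_j=g_1+\dots+g_j$ and $\sigma_j=\beta_1+\dots+\beta_j$, set
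\begin{equation}\label{eq:general}
v_j=\argmin_v\Bigl\{G_j(v)+\frac{\beta_j}2H(v)\Bigr\},\qquad
G_j(v)=s_{j-1}^Tv+j\Psi(v)+\frac{\sigma_{j-1}}2Q(v).
\end{equation}
By optimality, there is $\xi_j\in\partial H(v_j)$ with
$-\frac{\beta_j}2\xi_j\in\partial G_j(v_j)$. Let $w_j$ be the restriction of
$v_j$ to $k$ coordinates where $|\xi_j|$ is largest. We also allow $k=\infty$,
which means $Q=0$, $H=\|\cdot\|_2^2$ and $w_j=v_j$.

\begin{lemma}\label{lem:order}
Let $v\ne0$ and $\xi\in\partial H(v)$. Then $\xi=2v+\frac{45}{2k}J(v)p$, where
$p^Tv=J(v)$ and $p^Tu\le J(u)$ for all $u$. Any signed permutation that makes
$\xi$ nonnegative and nonincreasing does the same to $v$ and $p$.
\end{lemma}
\begin{proof}
The first statement is the chain rule, with $p$ a subgradient of the norm $J$
at $v$. It follows that no signed permutation of $v$ has a larger inner product
with $p$ than $v$ itself. Changing one sign gives $p_iv_i\ge0$, so $\xi_i\ge0$
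forces $v_i,p_i\ge0$. Exchanging two entries gives $(p_i-p_l)(v_i-v_l)\ge0$, so
$\xi_i\ge\xi_l$ forces $v_i\ge v_l$ and $p_i\ge p_l$.
\end{proof}

Algorithm~\ref{alg} is the case $\Psi=0$, $\beta_j=1$, $g_j=-z_j$. To see that
the two truncation rules agree, drop the time index and assume $v\ne0$. The
optimality condition is $-2s=\xi+\rho q$, with $\rho\ge0$ and $q$ a subgradient
of $\|\cdot\|_1$ at $v$. Thus $2|s_i|\le|\xi_i|+\rho$, with equality on the
support of $v$. By Lemma~\ref{lem:order}, $|\xi|$ is strictly larger on this
support than off it. Hence $|s|$ and $|\xi|$ both rank the support first, and in
the same order.

\section{Bound on the number of mistakes}

We first bound the cost of a single truncation. This leads to a regret bound,
from which we derive the mistake bounds.

\subsection{Analysis of one truncation}

Let $\Omega(i)=\omega_1+\dots+\omega_i$, so that $J(\one_S)=\Omega(|S|)$. We have
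\begin{equation}\label{eq:Omega}
\Omega(i)=i-\frac{i(i-1)}{10k}\quad(0\le i\le5k),\qquad \Omega(k)\ge\frac{9k}{10}.
\end{equation}

\begin{lemma}\label{lem:set}
Let $k<n$, and let $p_1\ge\dots\ge p_n\ge0$ satisfy $p^Tu\le J(u)$ for all $u$.
Then for every $S\subseteq[n]$,
\[
|S\setminus[k]|-\frac{|S|^2}{4k}\le10\bigl(J(\one_S)-p^T\one_S\bigr).
\]
\end{lemma}
\begin{proof}
Put $a=|[k]\setminus S|$, $b=|S\setminus[k]|$ and $N=|S|=k-a+b$. The right side
is nonnegative, so we may assume $b>N^2/(4k)$. Since $N\ge b$, this gives
$0<b<4k$. From $N^2\ge4(k-a)b$ we get
\begin{equation}\label{eq:ab}
b-\frac{N^2}{4k}\le\frac{ab}k.
\end{equation}
The partial sums $P(i)=p_1+\dots+p_i$ are concave in $i$ and satisfy
$P(i)\le\Omega(i)$. Concavity gives $(a+b)P(k)\ge bP(k-a)+aP(k+b)$. Since $p$ is
nonincreasing,
\begin{align*}
p^T\one_S&\le P(k-a)+P(k+b)-P(k)\\
&\le\frac{aP(k-a)+bP(k+b)}{a+b}
\le\frac{a\,\Omega(k-a)+b\,\Omega(k+b)}{a+b}.
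\end{align*}
The distribution with mass $a/(a+b)$ at $k-a$ and mass $b/(a+b)$ at $k+b$ has
mean $N$ and variance $ab$. Both points lie in $[0,5k]$, where $\Omega$ is the
quadratic in (\ref{eq:Omega}). The last expression therefore equals
$\Omega(N)-ab/(10k)$. Together with (\ref{eq:ab}), this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:key}
Let $\xi\in\partial H(v)$, and let $w$ be the restriction of $v$ to $k$
coordinates where $|\xi|$ is largest. Then for every $u$,
\[
\|u-w\|_2^2\le D(u)+Q(u),\qquad\text{where }D(u)=H(u)-H(v)-\xi^T(u-v).
\]
\end{lemma}
\begin{proof}
If $k\ge n$ or $v=0$, then $w=v$, and the claim follows from
$D(u)\ge\|u-v\|_2^2$. Otherwise, by Lemma~\ref{lem:order}, we may assume that
$v$ and $p$ are nonnegative and nonincreasing, and that $w$ retains the
coordinates in $[k]$. Let $h$ be the $k$th entry of $v$. Using $p^Tv=J(v)$, we
obtain
\[
D(u)=\|u-v\|_2^2+\frac{45}{4k}\Bigl[\bigl(J(u)-J(v)\bigr)^2
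+2J(v)\bigl(J(u)-p^Tu\bigr)\Bigr].
\]
Since $J(v)\ge h\,\Omega(k)\ge9kh/10$ and $J(u)\ge p^Tu$, it follows that
\[
D(u)\ge\|u-v\|_2^2+20h\bigl(J(u)-p^Tu\bigr).
\]
Also $\|u-w\|_2^2-\|u-v\|_2^2=\sum_{i>k}(2u_iv_i-v_i^2)$. It is thus enough to
prove
\begin{equation}\label{eq:robust}
\sum_{i>k}(2u_iv_i-v_i^2)-\frac{\|u\|_1^2}{4k}\le20h\bigl(J(u)-p^Tu\bigr).
\end{equation}
Replacing $u$ by $|u|$ cannot decrease the left side or increase the right
side, so assume $u\ge0$.

For $\theta\ge0$, let $S_\theta=\{i:u_i>\theta\}$ and
$\phi(\theta)=2\min\{\theta,h\}$. For $i>k$ we have $0\le v_i\le h$, and hence
\[
2u_iv_i-v_i^2\le\int_0^{u_i}2\min\{\theta,v_i\}\,d\theta
\le\int_0^{u_i}\phi(\theta)\,d\theta.
\]
Indeed, the first integral equals $2u_iv_i-v_i^2$ if $u_i\ge v_i$, and $u_i^2$
otherwise. Next, $\|u\|_1=\int_0^\infty|S_\theta|\,d\theta$ and $|S_\theta|$ is
nonincreasing, so
\[
\|u\|_1^2=2\int_0^\infty|S_\theta|\int_0^\theta|S_{\theta'}|\,d\theta'\,d\theta
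\ge\int_0^\infty2\theta|S_\theta|^2\,d\theta
\ge\int_0^\infty\phi(\theta)|S_\theta|^2\,d\theta.
\]
The left side of (\ref{eq:robust}) is therefore at most
\[
\int_0^\infty\phi(\theta)\Bigl(|S_\theta\setminus[k]|-\frac{|S_\theta|^2}{4k}\Bigr)d\theta
\le20h\int_0^\infty\bigl(J(\one_{S_\theta})-p^T\one_{S_\theta}\bigr)d\theta.
\]
Here we used Lemma~\ref{lem:set}, the nonnegativity of its right side, and
$0\le\phi\le2h$. Finally, $u=\int_0^\infty\one_{S_\theta}\,d\theta$, and a
permutation that sorts $u$ sorts every $\one_{S_\theta}$. So the last integral
equals $J(u)-p^Tu$.
\end{proof}

\subsection{Analysis of the regret}

\begin{lemma}\label{lem:regret}
For every $M\ge1$ and every $u$, the rule (\ref{eq:general}) satisfies
\[
\sum_{j=1}^M\bigl(g_j^T(w_j-u)+\Psi(v_j)-\Psi(u)\bigr)
\le\frac{\beta_M}2H(u)+\frac{\sigma_M}2Q(u)+\sum_{j=1}^M\frac{\|g_j\|_2^2}{2\beta_j}.
\]
\end{lemma}
\begin{proof}
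Let $F_j=G_j+\frac{\beta_j}2H$. Put $E_0=0$ and, for $j\ge1$,
\[
E_j(u)=F_j(u)+g_j^Tu+\frac{\beta_j}2Q(u)
=s_j^Tu+j\Psi(u)+\frac{\beta_j}2H(u)+\frac{\sigma_j}2Q(u).
\]
Since $-\frac{\beta_j}2\xi_j\in\partial G_j(v_j)$, we have
$F_j(u)\ge F_j(v_j)+\frac{\beta_j}2D(u)$, where $D$ is formed from $v_j$ and
$\xi_j$. By Lemma~\ref{lem:key}, for all $u$,
\[
E_j(u)\ge F_j(v_j)+g_j^Tu+\frac{\beta_j}2\|u-w_j\|_2^2
\ge F_j(v_j)+g_j^Tw_j-\frac{\|g_j\|_2^2}{2\beta_j}.
\]
Moreover $F_j\ge E_{j-1}+\Psi$, because $H\ge0$ and $\beta_j$ is nondecreasing.
Thus
\[
\min E_j\ge\min E_{j-1}+\Psi(v_j)+g_j^Tw_j-\frac{\|g_j\|_2^2}{2\beta_j}.
\]
Sum over $j$ and use $E_M(u)\ge\min E_M$.
\end{proof}

Taking $g_j$ to be a subgradient of a convex loss at $w_j$ gives a regret bound
for that loss with $k$-sparse iterates. For $k=\infty$, $\beta_j=\eta\sqrt j$ and
$\|g_j\|_2\le R$, the right side is at most
$(\eta\|u\|_2^2/2+R^2/\eta)\sqrt M$. This is the regret bound from which
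(\ref{eq:old}) is derived in \cite{xu}.

Now consider Algorithm~\ref{alg}. Since $w_j$ made a mistake,
$g_j^Tw_j=-z_j^Tw_j\ge0$. Lemma~\ref{lem:regret}, applied to $cu$ with $c>0$,
gives
\[
\sum_{j=1}^Mz_j^Tu\le\frac c2\bigl(H(u)+MQ(u)\bigr)+\frac{MR^2}{2c}.
\]
The algorithm does not depend on $c$, so we may take the infimum over $c$, which
is $R\sqrt{M(H(u)+MQ(u))}$. The left side is at least $M-L(u)$. By
(\ref{eq:delta}) and (\ref{eq:HQ}), we conclude that
\begin{equation}\label{eq:master}
M\le L(u)+\sqrt{AM+\delta^2M^2},\qquad A=R^2\|u\|_2^2+45\delta^2.
\end{equation}

\subsection{The separable case}

If $u$ is a separator, then $L(u)=0$. Squaring (\ref{eq:master}) gives
$(1-\delta^2)M^2\le AM$. Hence $M\le A/(1-\delta^2)$ whenever $\delta<1$, that
is, whenever $k>R^2\|u\|_1^2/4$. Neither $n$ nor $m$ enters this bound, and $u$
itself need not be sparse.

\subsection{The inseparable case}

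Let $\delta<1$ and write $L=L(u)$. If $M\ge L$, then (\ref{eq:master}) implies
\[
(1-\delta^2)M^2-(2L+A)M+L^2\le0,
\]
and therefore
\[
M\le\frac{2L+A+\sqrt{A^2+4AL+4\delta^2L^2}}{2(1-\delta^2)}.
\]
This also holds if $M<L$. The square root is at most $A+2\sqrt{AL}+2\delta L$.
We have proved our main result.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} with budget $k\ge1$ on any sequence with
$\|x_t\|_2\le R$. All its predictors are $k$-sparse. For every
$u\in\mathbb R^n$, with $\delta=R\|u\|_1/(2\sqrt k)$, its number of mistakes
satisfies
\[
M\le L(u)+\sqrt{MR^2\|u\|_2^2+M(M+45)\delta^2}.
\]
If $\delta<1$, then with $A=R^2\|u\|_2^2+45\delta^2$,
\[
M\le\frac{L(u)}{1-\delta}+\frac{A+\sqrt{A\,L(u)}}{1-\delta^2}.
\]
If in addition $u$ is a separator, then
\[
M\le\frac{R^2\|u\|_2^2+45\delta^2}{1-\delta^2}.
\]
\end{theorem}

As $k\to\infty$, the last bound tends to the perceptron bound $R^2\|u\|_2^2$.
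The bound (\ref{eq:old}) at $\lambda=0$ is twice as large.

\section{Lower bounds on the number of mistakes}\label{sec:lower}

By rescaling, we take $R=1$ in this section.

\subsection{Arbitrary deterministic learners}

The construction combines two hard instances in orthogonal coordinates. One is
the classical sequence of fresh unit vectors. The other hides the label in
coordinates that the learner does not read.

\begin{theorem}\label{thm:lower}
Let $k,M\ge1$, and let $a,b\ge0$ with $0<a^2+b^2\le1$. For every deterministic
$k$-feature learner in dimension $2k+M$, there are $M$ examples of unit norm on
all of which it errs, and a vector $u$, such that
\[
\|u\|_2^2=2a^2+Mb^2,\qquad\delta(u)=a+\frac{Mb}{2\sqrt k},
\]
and
\[
M=L(u)+\sqrt{M\|u\|_2^2+M(M-2)a^2}.
\]
If $a^2+b^2=1$, then $u$ is a separator.
\end{theorem}
\begin{proof}
Let $\mu=\sqrt{a^2+b^2}$. In round $t$, simulate the learner from its current
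state on the input $(b/\mu)e_{2k+t}$. Let $y_t$ be the opposite of its
prediction, and let $T_t\subseteq[2k]$ consist of $k$ coordinates that it did
not read. Present the unit vector
\[
x_t=\frac1\mu\Bigl(\frac{a\,y_t}{\sqrt k}\one_{T_t}+b\,e_{2k+t}\Bigr).
\]
The learner reads the same values as in the simulation, and so errs. Take
\[
u=\frac a{\sqrt k}\one_{[2k]}+b\sum_{t=1}^My_te_{2k+t}.
\]
This vector has the stated norms, and $y_tu^Tx_t=\mu\le1$ for all $t$. Hence
$M-L(u)=M\mu$, and $M^2\mu^2=M\|u\|_2^2+M(M-2)a^2$.
\end{proof}

As $k\to\infty$ we have $\delta(u)\to a$. The first inequality of
Theorem~\ref{thm:main} is then attained with $M-2$ in place of $M+45$, on both
separable and inseparable data. Taking $b=0$ and $a<1$ gives $M=L(u)/(1-\delta)$
for every $M$, with $u$ of fixed norm. So the coefficient of $L(u)$ in
Theorem~\ref{thm:main} is optimal for every $k$.

Consider all sequences that have a separator with $\|u\|_2\le U$ and
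$\delta(u)\le\delta$. Let $M^*(k,U,\delta)$ be the smallest mistake bound on
these sequences that deterministic $k$-feature learners can achieve in every
dimension.

\begin{corollary}\label{cor:minimax}
Let $U\ge2$ and $\delta>0$. For every $k$, the value $M^*(k,U,\delta)$ is finite
if and only if $\delta<1$. In that case,
\[
M_0:=\left\lfloor\frac{U^2-3\delta^2}{1-\delta^2}\right\rfloor
\le M^*(k,U,\delta)\le\frac{U^2+45\delta^2}{1-\delta^2},
\]
where the upper bound holds for all $k$ and the lower bound for
$k\ge(M_0/\delta)^4$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:main}. If $\delta\ge1$, apply
Theorem~\ref{thm:lower} with $a=1$, $b=0$ and arbitrary $M$. If $\delta<1$ and
$\sqrt k\ge M_0^2/\delta^2$, apply it with $M=M_0$,
$a=\delta-M_0/(2\sqrt k)>0$ and $b=\sqrt{1-a^2}$. Then $\delta(u)\le\delta$.
Since $a^2\ge\delta^2-M_0/\sqrt k$, we also have
\[
\|u\|_2^2\le2\delta^2+M_0(1-\delta^2)+M_0^2/\sqrt k\le U^2.\qedhere
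\]
\end{proof}

The ratio of the two bounds is $1+O(U^{-2})$, uniformly in $\delta\in(0,1)$.

\subsection{The voted RDA method}

With the hinge loss and the $\ell_1$ penalty, the method of \cite{xu} uses
$w_1=0$ and $w_{j+1}=-(\sqrt j/\eta)\,\soft(s_j/j,\lambda)$. No sharper analysis
of this method could give Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:old}
Suppose $\lambda$ is such that these predictors are $k$-sparse on every sequence
with $\|x_t\|_2\le1$. Then the following hold for every $\eta>0$.
\begin{enumerate}
\item The method errs in every round of an infinite sequence that has a
separator with $\|u\|_2=1$ and $\delta(u)^2=(k+1)/(4k)$.
\item Fix $M\ge1$ and $0<\delta<1/2$. The method errs in every round of a
sequence of length $M$ that has a separator $u$ such that, as $k\to\infty$,
\[
\delta(u)\to\delta,\qquad\frac{(\|u\|_2-2\delta)^2}{(1-2\delta)^2}\to M.
\]
\end{enumerate}
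\end{proposition}
\begin{proof}
Let $\lambda_0=(k+1)^{-1/2}$. All labels will be $-1$, so a score of zero is a
mistake. First repeat the example with $y_tx_t=\lambda_0\one_{[k+1]}$. Sparsity
of $w_2$ forces $\lambda\ge\lambda_0$, and then all predictors are zero. The
separator $u=\lambda_0\one_{[k+1]}$ proves the first claim.

For the second, take an integer $q$ with $c=q\lambda_0^2\in(0,1)$, and let
\[
y_tx_t=\lambda_0\one_{[q]}+\sqrt{1-c}\;e_{q+t},\qquad
u=\frac{2\delta}{q\lambda_0}\one_{[q]}+\frac{1-2\delta}{\sqrt{1-c}}\sum_{t=1}^Me_{q+t}.
\]
In round $t$ the predictor vanishes on $[q]$ and at $q+t$, so it errs. The vector
$u$ is a separator, and $\|u\|_2^2=4\delta^2/c+M(1-2\delta)^2/(1-c)$. Put
$U=2\delta+(1-2\delta)\sqrt M$, and choose $q$ so that $c\to2\delta/U$. Then
$\|u\|_2\to U$ and $\|u\|_1=2\delta\sqrt{k+1}+O(1)$.
\end{proof}

On the first of these sequences, Algorithm~\ref{alg} makes at most $47$
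mistakes, whatever the value of $k$.

\section{Randomized predictors}

The adversary of Theorem~\ref{thm:lower} knows which features will be read. If
the learner can hide this choice, the budget $R^2\|u\|_1^2/4$ can be replaced by
one that is linear in $R\|u\|_1$ but grows slowly with $m$. We use randomized
rounding \cite{rt}, in the spirit of the sampling procedure of \cite{sss}.

Given $v\ne0$, let $\tau=\|v\|_1/k$. Round each $|v_i|/\tau$ independently to a
neighboring integer $K_i$, with $\Expect K_i=|v_i|/\tau$. Repeat until
$\sum_iK_i\le k$, and return the $k$-sparse vector with entries
$\tau\,\sign(v_i)K_i$. For $v=0$, return $0$. If a sum of independent Bernoulli
variables has an integer mean, then that mean is a median \cite{js}. Each
attempt therefore succeeds with probability at least $1/2$.

\begin{theorem}\label{thm:rand}
Let $0<\epsilon<1$ and $\lambda=\frac Rk\sqrt{\frac12\ln(2m/\epsilon)}$. After
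$j-1$ mistakes, predict on each example with a fresh rounding of
$v_j=\soft(z_1+\dots+z_{j-1},\,j\lambda)$. For any fixed sequence of $m$ examples
of norm at most $R$, with probability at least $1-\epsilon$,
\[
(1-\lambda\|u\|_1)M\le L(u)+R\|u\|_2\sqrt M\qquad\text{for all }u.
\]
\end{theorem}
\begin{proof}
Fix a round and its history. Let $z=y_tx_t$, and let $w$ be the rounding of the
current vector $v\ne0$. In a single attempt, $z^T(v-w)$ is a sum of independent
centered variables with ranges of length at most $\tau|z_i|$. By Hoeffding's
inequality, it exceeds $\lambda\|v\|_1$ with probability at most
$\exp(-2\lambda^2k^2/R^2)=\epsilon/(2m)$. Conditioning on success at most doubles
this probability. So with probability at least $1-\epsilon$, we have
$z^T(v-w)\le\lambda\|v\|_1$ in all rounds, and hence
$z_j^Tv_j\le\lambda\|v_j\|_1$ for every mistake.

The vectors $v_j$ follow the rule (\ref{eq:general}) with infinite budget,
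$\Psi=\lambda\|\cdot\|_1$, $\beta_j=1$ and $g_j=-z_j$. On the above event,
Lemma~\ref{lem:regret} applied to $cu$ gives
\[
\sum_{j=1}^Mz_j^Tu-\lambda M\|u\|_1\le\frac c2\|u\|_2^2+\frac{MR^2}{2c}.
\]
Take the infimum over $c>0$ and use $\sum_jz_j^Tu\ge M-L(u)$.
\end{proof}

Let $\Lambda=2k^2/(R\|u\|_1)^2$. The condition $\lambda\|u\|_1<1$ is equivalent
to $2m/\epsilon<e^\Lambda$. The exponent $\Lambda$ cannot be improved by any
constant factor.

\begin{proposition}\label{prop:rand}
Let $R=1$, let $k$ be even, and let $1\le d\le k/2$ be an integer. There is a
distribution that has a separator $u$ with $\Lambda=d^2/k$ and $\|u\|_2=k/d$,
such that on independent examples from it, every randomized $k$-feature learner
errs in each round with probability at least
\[
\frac1{2(k+1)^2}\exp\Bigl(-\bigl(1+O(d^2/k^2)\bigr)\Lambda\Bigr).
\]
\end{proposition}
\begin{proof}
Let $y$ be a uniform sign. Independently, let $\zeta$ be uniform among the
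vectors in $\{\pm1\}^{2k}$ with exactly $k+d$ positive entries. Put
$x=y\zeta/\sqrt{2k}$ and $u=\frac{\sqrt{2k}}{2d}\one_{[2k]}$. Then $yu^Tx=1$, and
$u$ has the stated parameters.

We may assume that the learner reads exactly $k$ distinct coordinates. Fix its
history and its random bits. Given $y$, the coordinates of $x$ are exchangeable,
so the values read have the law of the first $k$ coordinates. A sequence of
values with equally many of each sign has the same probability under both
labels. The error probability is therefore at least half the probability of
reading such a sequence, which is
\[
\binom k{k/2}\binom k{k/2+d}\Big/\binom{2k}{k+d}.
\]
Let $\kappa(r)=2r^2+O(r^4)$ be the relative entropy of a coin of bias $1/2+r$
with respect to a fair coin. The standard estimate
$(N+1)^{-1}e^{-N\kappa(r)}\le2^{-N}\binom N{N(1/2+r)}\le e^{-N\kappa(r)}$ bounds
this ratio from below by
\[
\frac{\exp\bigl(-k\kappa(d/k)+2k\kappa(d/(2k))\bigr)}{(k+1)^2}
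=\frac{\exp\bigl(-d^2/k+O(d^4/k^3)\bigr)}{(k+1)^2}.\qedhere
\]
\end{proof}

Fix $\epsilon,\alpha\in(0,1)$, and let $k\to\infty$ with
$\sqrt{k\ln k}\ll d\ll k$. For $m\le e^{(1-\alpha)\Lambda}$,
Theorem~\ref{thm:rand} gives $O(\|u\|_2^2)=O(k)$ mistakes. For
$m\ge e^{(1+\alpha)\Lambda}$, the expected number of mistakes of every
$k$-feature learner exceeds any power of $k$. In this regime, the critical
budget is $(1+o(1))R\|u\|_1\sqrt{(\ln m)/2}$.

\section{Online-to-batch conversion}\label{sec:batch}

We return to Algorithm~\ref{alg} and apply the leave-one-out conversions of
Helmbold and Warmuth \cite{hw}, as in \cite{fs,xu}. The counter $c_j$ is the
number of $r\in\{0,\dots,m\}$ for which $w_j$ is the current predictor after $r$
examples. The \emph{sampled} predictor equals $w_j$ with probability
$c_j/(m+1)$. It is drawn once, and is a single $k$-sparse vector. The
\emph{voted} classifier is $\sign\bigl(\sum_jc_j\,\sign(w_j^Tx)\bigr)$, which may
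use more than $k$ features in total.

\begin{corollary}
Let the examples be i.i.d.\ with $\|x\|_2\le R$. Fix $u$ with $\delta<1$, let
$\bar\ell$ be its expected hinge loss, and let $A$ be as in
Theorem~\ref{thm:main}. After one pass over $m$ examples, the expected error of
the sampled predictor is at most
\[
\frac{\bar\ell}{1-\delta}
+\frac1{1-\delta^2}\left(\frac A{m+1}+\sqrt{\frac{A\bar\ell}{m+1}}\right).
\]
The expected error of the voted classifier is at most twice this amount.
\end{corollary}
\begin{proof}
The predictor after $r$ examples is independent of example $r+1$. So the sampled
predictor has expected error $\Expect M/(m+1)$, where $M$ counts mistakes on
$m+1$ examples. Apply Theorem~\ref{thm:main}, Jensen's inequality and
$\Expect L(u)\le(m+1)\bar\ell$. The vote errs only where predictors of at least
half the total weight err, which gives the factor of two.
\end{proof}

\section{Conclusion and discussion}

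The sorted RDA method replaces the run-dependent quantity $\lambda\Delta(u)$ in
the bound of \cite{xu} by an explicit function of the feature budget. The cost of
learning and the cost of sparsity combine as a sum of squares. For deterministic
learners, the threshold $k>R^2\|u\|_1^2/4$ and the coefficient $1/(1-\delta)$ of
the hinge loss are exact for every $k$. The factor $1/(1-\delta^2)$ is optimal
among bounds expressed through $R\|u\|_2$ and $\delta$.

We have not determined $M^*(k,U,\delta)$ when $k$ is small compared with the
number of mistakes. Bounds that grow with $k$ may be better there. In
particular, recent work obtains the rate $\widetilde O(1/T)$ after $T$ queries
for Euclidean-Lipschitz convex optimization over an $\ell_1$ ball
\cite{bgmm,mg}, which suggests such bounds. We have also made no attempt to
optimize the constant $45$. Finally, like RDA, the method stores a dense sum of
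subgradients, so the budget limits the cost of prediction and not the memory
used in training.

\end{document}
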